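# On Maximal Regularity of Monotone Inclusions Without a Potential and Residual Rates of Bilevel Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies the inclusion $u'+Au\ni f$ in a real Hilbert space. The operator $A$ is maximal monotone, and its Yosida approximations are sectorial with an angle $\theta<\pi/2$. Every maximal monotone operator that is angle-bounded, or $n$-cyclically monotone for some $n\ge3$, has this property. We prove maximal $L^p$-regularity for all $1<p<\infty$, with the best constant $1/\cos\theta$ when $p=2$. We also prove the Brézis regularizing effect. Neither linearity nor a potential is required. For monotone Lipschitz mappings, the angle condition is equivalent to the validity of the $L^2$ estimate in every equivalent inner product. For inclusions in this class that have a solution, the forward–backward method with a cocoercive forward operator has residual $O(1/n)$. Residual rates are also obtained for two inertial bilevel methods, provided that their step size parameter is sufficiently small.

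**Keywords:** monotone inclusion problem; maximal regularity; angle-bounded operator; regularizing effect; Tseng method; bilevel variational inequality

**MSC:** 47H05; 47H20; 47J25; 34G25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $D:\mathcal H\to\mathcal H$ be monotone and Lipschitz, let $E$ be maximal monotone, and put $A=D+E$. Given a strongly monotone Lipschitz mapping $F$, the bilevel problem is:

$$\text{find }x^\star\in A^{-1}(0)\text{ with }\langle Fx^\star,q-x^\star\rangle\ge0\quad\forall q\in A^{-1}(0).\tag{1}$$

Ofem et al. [1] solve (1) by inertial versions of the projection and contraction method and of Tseng's method [2]. Both have the form

$$\begin{cases}w_k=x_k+\phi_k(x_k-x_{k-1}),\\ v_k=(I+\lambda_kE)^{-1}(w_k-\lambda_kDw_k),\\ g_k=\lambda_k^{-1}(w_k-v_k)-Dw_k+Dv_k,\\ z_k=w_k-m_k\lambda_kg_k,\qquad x_{k+1}=z_k-\alpha_k\varrho Fz_k.\end{cases}\tag{2}$$

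The residual $g_k\in Av_k$ measures the violation of the lower-level problem. Strong convergence is proved in [1], but no rate is given. The estimates there compare $|g_k|^2$ with $\alpha_k$. They therefore allow the upper-level and inertial terms to produce a residual as large as the *square root* of their size.

When is the residual only as large as the perturbation? For the continuous model of (2),

$$u'(t)+Au(t)\ni f(t)\quad(0<t<r),\qquad u(0)=u_0,\tag{3}$$

this is the question of **maximal $L^p$-regularity**. One asks for the estimate

$$\|u'\|_{L^p(0,r)}\le C\|f-g_0\|_{L^p(0,r)},\qquad g_0\in Au_0,\tag{4}$$

with $C$ independent of $r$. It fails for the rotation of the plane through a right angle.

There are two classical positive answers. De Simon [3] proved (4) for all $1<p<\infty$ when $A$ is linear and $-A$ generates a bounded analytic semigroup. Brézis [4,5] proved it for $p=2$ when $A$ is a convex subdifferential. He also proved the regularizing effect: the unforced solution enters the domain of $A$ at once, with speed $O(1/t)$ for small $t$. The first proof uses linearity, and the second differentiates the potential along the solution. Regularizing effects are also known when the domain has an interior point [5] or the operator is homogeneous of a degree other than one [6].

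The discrete theory is divided in the same way. Blunck [7] treats linear iterations. The proximal point method has residual $O(1/n)$ for subdifferentials [8], while $n^{-1/2}$ is the exact worst-case order for maximal monotone operators [9]. Modified iterations with prescribed weights recover the order $1/n$ [10,11], but this does not give an estimate for arbitrary perturbations.

In this paper, we prove (4) for all $1<p<\infty$ for a class of operators that need be neither linear nor potential (Theorem 1). The class contains all maximal monotone operators that are angle-bounded in the sense of Brézis and Browder [12]. We then prove the regularizing effect (Theorem 2), a converse for Lipschitz mappings (Theorem 3), and a discrete version (Theorem 4). To the best of our knowledge, these results are new. We have not seen (4) for $p\ne2$ even for general subdifferentials.

The main tool compares the work done by the operator along two paths, by filling the region between them with a harmonic surface. Testing a monotone nonlinearity against a Fourier multiplier goes back to Zames and Falb [13]. The Hilbert transform was used for linear parabolic equations by Kaplan [14], and to define the phase of nonlinear systems by Chen et al. [15]. Asplund [16] related angles to cyclic monotonicity for matrices. Our integration over level sets follows the pattern of Gehring [17] and Lewis [18]. Their arguments reach exponents near the natural one; here, comparison with the unforced flow gives the full range.

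Section 2 contains definitions and auxiliary lemmas. The main results are proved in Section 3 and applied in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

For a maximal monotone operator $A$ and $\nu>0$, write $J_\nu=(I+\nu A)^{-1}$ and $A_\nu=(I-J_\nu)/\nu$. Both $J_\nu$ and $I-J_\nu$ are firmly nonexpansive. The graph of $A_\nu$ consists of the pairs $(x+\nu g,g)$ with $g\in Ax$. We write $\|\cdot\|_p$ for the $L^p$ norm of an $\mathcal H$-valued function and $(\cdot,\cdot)$ for the integral of the inner product over $\mathbb R$.

**Lemma 1** ([5], Chapter III)**.** *Let $A$ be maximal monotone, $u_0\in\overline{\operatorname{dom}A}$ and $f\in L^1(0,r;\mathcal H)$.*

(i) *Problem (3) has a unique weak solution. Two weak solutions satisfy*
$$|u(t)-\tilde u(t)|\le|u(0)-\tilde u(0)|+\int_0^t|f-\tilde f|.$$

(ii) *If $u_\nu'+A_\nu u_\nu=f$ and $u_\nu(0)\to u_0$ as $\nu\to0$, then $u_\nu\to u$ uniformly.*

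(iii) *A weak solution that is locally absolutely continuous on $(0,r)$ satisfies (3) almost everywhere.*

If $T$ is monotone and Lipschitz, we call a solution of $v'+Tv=0$ a *free flow*. Applying (i) to time translates shows that $|v'|=|Tv|$ is nonincreasing along it.

**Definition 1.** *A monotone operator $A$ is called*

(a) *$n$-cyclically monotone if $\sum_{i=1}^n\langle g_i,x_i-x_{i+1}\rangle\ge0$ whenever $g_i\in Ax_i$ and $x_{n+1}=x_1$;*

(b) *$\sigma$-angle-bounded, where $\sigma\ge1/4$, if for all $g_i\in Ax_i$,*
$$\langle g_1-g_3,x_3-x_2\rangle\le\sigma\langle g_1-g_2,x_1-x_2\rangle.$$

Condition (b) with $\sigma=1$ is 3-cyclic monotonicity. A sum of $\sigma$-angle-bounded operators is $\sigma$-angle-bounded.

**Definition 2.** *Let $0\le\theta<\pi/2$. A monotone Lipschitz mapping $T:\mathcal H\to\mathcal H$ is $\theta$-sectorial if, for every ellipse $\xi(t)=x+y\cos t+z\sin t$, the integrals*
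$$\Phi=\int_0^{2\pi}\langle T\xi,\xi-x\rangle\,dt,\qquad\Gamma=\int_0^{2\pi}\langle T\xi,\xi'\rangle\,dt$$
*satisfy $|\Gamma|\le\Phi\tan\theta$. The class $\mathcal S(\theta)$ consists of the maximal monotone operators $A$ for which every $A_\nu$ is $\theta$-sectorial.*

For smooth $T$, shrinking the ellipse shows that $M=T'(x)$ satisfies

$$|\langle My,z\rangle-\langle Mz,y\rangle|\le\tan\theta\,\big(\langle My,y\rangle+\langle Mz,z\rangle\big).\tag{5}$$

This says that the numerical range of $M$ lies in the sector of half-angle $\theta$. Sectoriality is preserved by translations, positive multiples, and addition of constants or of $\delta I$ with $\delta>0$.

**Lemma 2.** *Let $A$ be maximal monotone.*

(i) *If $A$ is $n$-cyclically monotone with $n\ge3$, then $A\in\mathcal S(\pi/n)$. In particular, subdifferentials belong to $\mathcal S(0)$.*

(ii) *If $A$ is $\sigma$-angle-bounded, then $A\in\mathcal S(\arctan2\sigma)$.*

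(iii) *An $\eta$-strongly monotone, $L$-Lipschitz mapping is $L^2/(4\eta^2)$-angle-bounded.*

**Proof.** The identity is cyclically monotone and $1/4$-angle-bounded. The description of the graph of $A_\nu$ therefore shows that $T=A_\nu$ inherits the hypothesis of (i) or (ii). For an ellipse $\xi$, put
$$c(h)=\int_0^{2\pi}\langle T\xi(t),\xi(t+h)-x\rangle\,dt=\Phi\cos h+\Gamma\sin h.$$

For (i), use the cycle $\xi(t+jh)$, $j=1,\dots,n$, with $h=\pm2\pi/n$, and integrate in $t$. We get $c(h)\le c(0)$, which gives $|\Gamma|\le\Phi\tan(\pi/n)$.

For (ii), use $x_1=\xi(t-h)$, $x_2=\xi(t+h)$ and $x_3=\xi(t)$ with $h=\pm\pi/2$. Integration gives
$$2c(h)-c(2h)-c(0)\le\sigma\big(2c(0)-c(2h)-c(-2h)\big),$$
that is, $\pm2\Gamma\le4\sigma\Phi$.

For (iii), we have
$$\langle g_1-g_3,x_3-x_2\rangle\le L|x_1-x_2||x_3-x_2|-\eta|x_3-x_2|^2\le\frac{L^2}{4\eta}|x_1-x_2|^2.$$
A second use of strong monotonicity finishes the proof. □

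**Lemma 3.** *Let $T:\mathcal H\to\mathcal H$ be monotone and Lipschitz, and let $\ell>0$.*

(i) *Suppose that $h>0$, $|Tx|,|Ty|\le\ell$ and $|x-y|\le\ell h$. There is a Lipschitz path $v$ of duration $h$ from $x$ to $y$ with $|v'|\le3\ell$ and $|v'+Tv|\le7\ell$.*

(ii) *Let $u\in H^1(0,r;\mathcal H)$ satisfy $|Tu(0)|,|Tu(r)|\le\ell$, and put $h=\|u'+Tu\|_1/\ell$. There is a Lipschitz path $v$ on $[0,r+h]$ from $u(0)$ to $u(r)$ such that*
$$v'+Tv=0,\quad|v'|\le\ell\quad\text{on }(0,r),$$
$$|v'+Tv|\le7\ell,\quad|v'|\le3\ell\quad\text{on }(r,r+h).$$

**Proof.** (i) Let $z$ move affinely from $x+hTx$ to $y+hTy$ in time $h$, so that $|z'|\le3\ell$. Put $v=(I+hT)^{-1}z$. Then $|v'|\le3\ell$. Since $Tv=T_hz$ and $T_h$ is $1/h$-Lipschitz, we also have $|Tv|\le4\ell$.

(ii) On $[0,r]$, take the free flow from $u(0)$. It satisfies $|Tv|\le\ell$, and $|v(r)-u(r)|\le\ell h$ by Lemma 1(i). If $h>0$, append the path from (i). □

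**Lemma 4.** *Let $p>1$ and $B,R\ge0$. Let $S$ be nonincreasing and absolutely continuous on $[0,t]$, with $S\le B+R(-S')^{1-1/p}$ almost everywhere. Then*
$$S(t)\le B+\big((p-1)/t\big)^{p-1}R^p.$$
*The same bound, with $t=n$, holds for $S_n$ if a nonincreasing sequence satisfies $S_j\le B+R(S_j-S_{j+1})^{1-1/p}$ for $0\le j<n$.*

**Proof.** We may assume $S(t)>B$ and $R>0$. The derivative of $(S-B)^{-1/(p-1)}$ is then at least $R^{-p/(p-1)}/(p-1)$. Integrate over $[0,t]$. For sequences, apply this to the piecewise affine interpolant. □

## 3. Main Results

The following assumption is used in Theorems 1, 2 and 4.

**Assumption 1.** *$A\in\mathcal S(\theta)$ for some $\theta\in[0,\pi/2)$, and $1<p<\infty$.*

Put $\tau=\tan\theta$. Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and $\theta$. In particular, it never depends on a Lipschitz constant. Fourier multipliers are normalized so that $d/dt$ has symbol $i\omega$. For $h>0$, let $P_h$ and $Q_h$ have the symbols
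$$\omega\tanh(h\omega/2)\qquad\text{and}\qquad\omega\coth(h\omega/2).$$
When only the derivative of $\mu$ decays, $P_h\mu$ means the multiplier $-i\tanh(h\omega/2)$ applied to $\mu'$.

**Lemma 5.** *Let $T$ be $\theta$-sectorial. Let $u,v$ be smooth paths on $\mathbb R$ with values in a finite-dimensional subspace $\mathcal V$, such that $u'$, $v'$ and $u-v$ have compact support. Put $\mu=(u+v)/2$ and $d=(u-v)/2$. Then, for every $h>0$,*

$$(Tu,u')-(Tv,v')+\tau\big[(Tu+Tv,P_h\mu)+(Tu-Tv,Q_hd)\big]\ge0.\tag{6}$$

**Proof.** Replacing $T$ by its restriction to $\mathcal V$, followed by the projection onto $\mathcal V$, does not change (6). Mollification on $\mathcal V$ preserves Definition 2 and approximates $T$ uniformly. The functions $u',v',P_h\mu,Q_hd$ are integrable, so we may assume that $T$ is smooth.

Let $X(t,s)$ be the harmonic function on $\mathbb R\times[0,h]$ given by the multipliers
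$$X(\cdot,s)=\frac{\cosh(\omega(h/2-s))}{\cosh(\omega h/2)}\,\mu+\frac{\sinh(\omega(h/2-s))}{\sinh(\omega h/2)}\,d.$$
The first symbol equals $1$ at $\omega=0$, so the first term is $\mu$ plus a smooth multiplier applied to $\mu'$. Thus $X$ is smooth and bounded, and its derivatives decrease rapidly in $t$, uniformly in $s$. On the boundary,
$$X(\cdot,0)=u,\quad X(\cdot,h)=v,\quad -X_s(\cdot,0)=P_h\mu+Q_hd,\quad X_s(\cdot,h)=P_h\mu-Q_hd.$$

Put $G=T(X)$. Since $X$ is harmonic,
$$\begin{aligned}&\partial_t\langle G,\tau X_t+X_s\rangle+\partial_s\langle G,\tau X_s-X_t\rangle\\&\qquad=\tau\big(\langle G_t,X_t\rangle+\langle G_s,X_s\rangle\big)+\langle G_t,X_s\rangle-\langle G_s,X_t\rangle.\end{aligned}$$
The right side is nonnegative by (5), with $y=X_t$ and $z=X_s$. Integration over the strip gives (6). □

**Lemma 6.** *Let $T$ be $\theta$-sectorial. Let $u,v\in H^1(0,r;\mathcal H)$ have the same initial point and the same final point, and suppose that $|T|\le\ell$ at both points. Put*
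$$\varphi=u'+Tu,\quad\psi=v'+Tv,\quad U=\|u'\|_2,\quad V=\|v'\|_2.$$
*Then, with all norms taken on $(0,r)$, for every $h>0$,*

$$U^2-V^2\le\Big[(1+\tau)\big(\|\varphi\|_2+\|\psi\|_2\big)+2\tau\ell\sqrt h\Big](U+V)+\frac\tau h\|\varphi-\psi\|_1^2.\tag{7}$$

**Proof.** Both sides are continuous in $(u,v)\in H^1\times H^1$. Keeping the endpoints fixed, we may assume that the paths are smooth, have finite-dimensional range, and are constant near $0$ and $r$. Extend them to $\mathbb R$ by constants, and extend $\varphi,\psi$ by their defining formulas.

The multipliers taking $\mu'$ to $P_h\mu$ and $d$ to $Q_hd'$ are skew. Hence $(\mu',P_h\mu)=(d',Q_hd)=0$. Substituting $Tu=\varphi-u'$ and $Tv=\psi-v'$ into (6) gives

$$U^2-V^2\le(\varphi,u')-(\psi,v')+\tau\big[(\varphi+\psi,P_h\mu)+(\varphi-\psi,Q_hd)\big].\tag{8}$$

The bounds $|\tanh x|\le1$ and $0\le x\coth x-1\le|x|$ give
$$\|P_h\mu\|_2\le\frac{U+V}2,\qquad\Big\|Q_hd-\frac2hd\Big\|_2\le\frac{U+V}2.$$
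The function $\varphi-\psi$ vanishes outside $(0,r)$. By Lemma 1(i), $|2d|\le\|\varphi-\psi\|_1$. These facts give all the terms of (7) except the one containing $\ell$.

It remains to estimate the part of $(\varphi+\psi,P_h\mu)$ outside $(0,r)$. On each of the two half-lines, $\varphi+\psi$ is a constant of norm at most $2\ell$. Moreover, $P_h\mu=Z'$, where $Z$ is the rapidly decreasing function obtained from $\mu'$ by the multiplier $-\tanh(h\omega/2)/\omega$. The square of this symbol has integral at most $2h$. Fourier inversion therefore gives
$$\|Z\|_\infty\le\sqrt h\,\|\mu'\|_2\le\sqrt h\,(U+V)/2.$$
The two half-lines together contribute at most $2\ell\sqrt h\,(U+V)$. □

**Lemma 7.** *Let $T$ be $\theta$-sectorial with $T0=0$, and let $1<p<\infty$. Let $u\in W^{1,p}(0,r;\mathcal H)$ satisfy $u(0)=0$, and put $f=u'+Tu$. Then*

$$\|u'\|_p+\|Tu\|_p\le C\|f\|_p.\tag{9}$$

*For $p=2$, we have $\|u'\|_2\le\|f\|_2/\cos\theta$.*

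**Proof.** We treat $p=2$, $p>2$ and $p<2$ in turn. In the first two cases we may assume that $T$ is strongly monotone: replace $T$ by $T+\delta I$ and $f$ by $f+\delta u$, and let $\delta\to0$ at the end. In these two cases we extend $u$ by zero to $t<0$ and by the free flow to $t>r$. Then $f$ vanishes outside $(0,r)$, and $u$ and $g=Tu$ are continuous and decay exponentially.

**Claim 1:** *The assertion holds for $p=2$.*

Let $\Lambda$ have symbol $|\omega|$. Apply (6) to a smooth, compactly supported path with finite-dimensional range and to $v=0$. The symbol of $(P_h+Q_h)/2$ is $\omega\coth(h\omega)$, which differs from $|\omega|$ by at most $1/h$. Letting $h\to\infty$ and using density, we obtain
$$(Tu,u'+\tau\Lambda u)\ge0\qquad\forall u\in H^1(\mathbb R;\mathcal H).$$
Since $(u',\Lambda u)=0$ and $\|\Lambda u\|_2=\|u'\|_2$, it follows that
$$\|u'\|_2^2\le(f,u'+\tau\Lambda u)\le\sqrt{1+\tau^2}\,\|f\|_2\|u'\|_2.$$

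**Claim 2:** *The assertion holds for $p>2$.*

Fix $\ell>0$ and let $I$ be a component of $\{|g|>\ell\}$. It is a bounded interval, and $|g|=\ell$ at its endpoints. Put
$$h=\frac1\ell\int_I|f|,\qquad e^2=\int_I\big(|f|^2+\ell|f|\big),\qquad Y^2=\int_I|g|^2.$$
We have $h>0$, since otherwise $|g|$ would be nonincreasing on $I$.

Let $v$ be the path given by Lemma 3(ii) for $u|_I$. Prolong $u|_I$ by a constant for time $h$. Apply Lemma 6 to these two paths, with this same $h$. Its quantities satisfy
$$\|\varphi\|_2\le e,\quad\|\psi\|_2\le7e,\quad\ell\sqrt h\le e,\quad\|\varphi-\psi\|_1\le9\ell h,\quad V^2\le\ell^2|I|+9e^2.$$
Also $|U-Y|\le e$ and $\ell^2|I|\le Y^2$. Thus (7) and Young's inequality yield
$$Y^2\le\ell^2|I|+Ce(Y+e)\le\ell^2|I|+\frac1pY^2+Ce^2.$$
The coefficient of $\ell^2|I|$ is exactly $1$, and this is what allows every $p$. Summing over the components gives
$$\int_{\{|g|>\ell\}}\Big[\Big(1-\frac1p\Big)|g|^2-\ell^2\Big]\le C\int_{\{|g|>\ell\}}\big(|f|^2+\ell|f|\big).$$
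Multiply by $\ell^{p-3}$ and integrate over $\ell>0$. By Fubini's theorem and Hölder's inequality,
$$\frac{\|g\|_p^p}{p(p-2)}\le C\big(\|f\|_p^2\|g\|_p^{p-2}+\|f\|_p\|g\|_p^{p-1}\big).$$
Since $\|g\|_p<\infty$, this implies (9).

**Claim 3:** *The assertion holds for $1<p<2$.*

By density and Lemma 1(i), we may assume that $f$ is continuous with compact support in $(0,r)$. The function $\rho=\max\{|Tu|,|f|\}$ is continuous, and $\rho(0)=0$. Fix $\ell>0$, and let $r'$ be the last point of $[0,r]$ at which $\rho\le\ell$.

Choose finitely many components of $\{\rho>\ell\}\cap(0,r')$. On each chosen component $I$, replace $u|_I$ by the path from Lemma 3(ii), and delay the rest of the trajectory by the added time. The forcing of the replacement has squared $L^2$ norm at most $49\ell\int_I|f|$.

Apply Claim 1 to the resulting path, and let the chosen family exhaust the components. The integral of $|f|^2$ over the unchosen components tends to zero. We obtain
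$$\cos^2\theta\int_{\{\rho\le\ell\}}|u'|^2\le\int_{\{\rho\le\ell\}}|f|^2+49\ell\int_{\{\rho>\ell\}}|f|.$$
Since $|f|\le\rho\le|u'|+|f|$, this gives
$$\int_{\{\rho\le\ell\}}\rho^2\le C\int_0^r\min\{\rho,\ell\}\,|f|.$$
Multiply by $\ell^{p-3}$ and integrate over $\ell>0$:
$$\frac{\|\rho\|_p^p}{2-p}\le\frac{C}{(p-1)(2-p)}\int_0^r\rho^{p-1}|f|.$$
Hölder's inequality gives $\|\rho\|_p\le C\|f\|_p$, and (9) follows. □

**Theorem 1.** *Suppose that Assumption 1 holds, $g_0\in Au_0$ and $f\in L^p(0,r;\mathcal H)$. Then the weak solution of (3) belongs to $W^{1,p}(0,r;\mathcal H)$, satisfies (3) almost everywhere, and obeys*
$$\|u'\|_p\le C(p,\theta)\,\|f-g_0\|_p.$$
*One may take $C(2,\theta)=1/\cos\theta$.*

**Proof.** Let $u_\nu'+A_\nu u_\nu=f$ with $u_\nu(0)=u_0+\nu g_0$. The mapping $Tx=A_\nu(u_\nu(0)+x)-g_0$ is $\theta$-sectorial and vanishes at $0$. Lemma 7 gives the stated bound for $u_\nu'$, uniformly in $\nu$. The conclusion follows from Lemma 1(ii), weak compactness in $L^p(0,r;\mathcal H)$, and Lemma 1(iii). □

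**Lemma 8.** *Let $T$ be $\theta$-sectorial, $Tq=0$ and $1<p<\infty$. Every $u\in W^{1,p}(0,r;\mathcal H)$ satisfies*
$$\|Tu\|_p^p\le C\big(|Tu(0)|^{p-1}|u(0)-q|+\|u'+Tu\|_p^p\big).$$

**Proof.** If $Tu(0)=0$, apply Lemma 7 with origin $u(0)$. Otherwise, put $\ell=|Tu(0)|$ and $h=|u(0)-q|/\ell$. Precede $u$ by the path from $q$ to $u(0)$ given by Lemma 3(i). This adds at most $(7\ell)^ph$ to the integral of the $p$th power of the forcing. Apply Lemma 7 with origin $q$. □

**Theorem 2.** *Suppose that Assumption 1 holds, $b\in Aq$, $u_0\in\overline{\operatorname{dom}A}$ and $f\in L^p(0,r;\mathcal H)$. For $0<t<r$, the weak solution of (3) belongs to $W^{1,p}(t,r;\mathcal H)$, and*

$$\|u'\|_{L^p(t,r)}\le C\big(t^{1/p-1}|u_0-q|+\|f-b\|_{L^p(0,r)}\big).\tag{10}$$

*If $f=0$, then $u(t)\in\operatorname{dom}A$ for every $t>0$, and*
$$\operatorname{dist}(0,Au(t))\le C(\theta)\Big(|b|+\frac{|u_0-q|}t\Big).$$

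**Proof.** Let $u_\nu'+A_\nu u_\nu=f$ with $u_\nu(0)=u_0+\nu b$. The mapping $T=A_\nu-b$ vanishes at $q+\nu b$. For $s\le t$, Lemma 1(i) gives
$$|u_\nu(s)-q-\nu b|\le R:=|u_0-q|+t^{1-1/p}\|f-b\|_p.$$
Put $S(s)=\int_s^r|Tu_\nu|^p$. Lemma 8 on $(s,r)$ shows that
$$S\le C\|f-b\|_p^p+CR(-S')^{1-1/p}\quad\text{on }(0,t).$$
Lemma 4 now gives (10) for $u_\nu$, and we pass to the limit as in Theorem 1.

If $f=0$, then $|u_\nu'|=|A_\nu u_\nu|$ is nonincreasing. The estimate with $p=2$ on $(t/2,t)$ gives $|A_\nu u_\nu(t)|\le C(|b|+|u_0-q|/t)$. Hence $J_\nu u_\nu(t)\to u(t)$. Since $A_\nu u_\nu(t)\in A(J_\nu u_\nu(t))$, maximal monotonicity places every weak cluster point of $A_\nu u_\nu(t)$ in $Au(t)$. □

The next theorem shows that, for Lipschitz mappings, the angle condition is exactly what is needed for an estimate that does not depend on the choice of inner product.

**Theorem 3.** *Let $T:\mathcal H\to\mathcal H$ be monotone and Lipschitz, and let $0\le\theta<\pi/2$. Then $T$ is $\theta$-sectorial if and only if*

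$$\cos\theta\,\|B^{1/2}u'\|_2\le\big\|B^{-1/2}\big(Bu'+Tu-Tu(0)\big)\big\|_2\tag{11}$$

*for every bounded, self-adjoint, strongly positive operator $B$, every $r>0$, and every $u\in H^1(0,r;\mathcal H)$.*

**Proof.** In the inner product $\langle B\cdot,\cdot\rangle$, the mapping $B^{-1}T$ is monotone and has the same integrals $\Phi,\Gamma$ as $T$. So (11) follows from Lemma 7.

Conversely, assume (11). Degenerate ellipses have $\Gamma=0$ and $\Phi\ge0$ by monotonicity. Any other ellipse lies in a plane $x+\mathcal V$. The restriction of $T$ to this plane, followed by the projection onto $\mathcal V$, is differentiable almost everywhere. Let $\bar x$ be a point of differentiability. Write the derivative as $M=S+\kappa J$, where $S$ is symmetric and nonnegative and $J$ is a rotation through a right angle.

Put $B_0=S+\delta I$ with $\delta>0$. Use (11) with $B=B_0\oplus NI$ on $\mathcal V\oplus\mathcal V^\perp$ and $u=\bar x+\varepsilon w$, where $w$ takes values in $\mathcal V$ and $w(0)=0$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives
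$$\cos\theta\,\|B_0^{1/2}w'\|_2\le\|B_0^{1/2}(w'+B_0^{-1}Mw)\|_2.$$
This inequality extends to complex-valued $w$.

Let $\zeta$ be a nonreal eigenvalue of $B_0^{-1}M$ with eigenvector $y_0$. Take $w(t)=\min\{t,1\}e^{i\omega t}y_0$ and let $r\to\infty$. We get $|\omega|\cos\theta\le|i\omega+\zeta|$ for every real $\omega$, and hence $|\zeta|\cos\theta\le|\operatorname{Re}\zeta|$. Therefore
$$\cos^2\theta\,\det(B_0^{-1}M)\le\tfrac14\big(\operatorname{tr}B_0^{-1}M\big)^2.$$
This also holds when the eigenvalues are real.

The trace lies in $[0,2]$, and $\det M=\det S+\kappa^2$. Letting $\delta\to0$, we obtain $|\kappa|\le\tau\sqrt{\det S}$. Since $\langle Jy,z\rangle^2\det S\le\langle Sy,y\rangle\langle Sz,z\rangle$, inequality (5) holds almost everywhere in the plane. By Green's theorem, $\Gamma$ and $\Phi$ are the integrals of $\langle My,z\rangle-\langle Mz,y\rangle$ and $\langle My,y\rangle+\langle Mz,z\rangle$ over the unit disc that parametrizes the ellipse. Hence $|\Gamma|\le\tau\Phi$. □

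We now turn to the relaxed proximal point method with arbitrary perturbations.

**Theorem 4.** *Suppose that Assumption 1 holds, $0\in Aq$, $\lambda>0$ and $\vartheta_k\in[a,2-a]$ with $0<a\le1$. Let*
$$\gamma_k=y_k-J_\lambda y_k,\qquad y_k=y_{k-1}-\vartheta_k\gamma_{k-1}+f_k.$$
*Then, with $C=C(p,\theta,a)$, for $0\le j\le N$ and $1\le n\le N$,*

$$\sum_{k=j}^N|\gamma_k|^p\le C\Big(|\gamma_j|^{p-1}|y_j-q|+\sum_{k=j+1}^N|f_k|^p\Big),\tag{12}$$

$$\sum_{k=n}^N|\gamma_k|^p\le C\Big(n^{1-p}|y_0-q|^p+\sum_{k=1}^N|f_k|^p\Big).\tag{13}$$

**Proof.** The mapping $T=I-J_\lambda$ is $\theta$-sectorial and firmly nonexpansive. In particular, $|\gamma_j|\le|y_j-q|$, which proves (12) for $j=N$. Denote the left side of (12) by $S_j$. Define $b_k\ge0$ by
$$b_k^2=\langle\gamma_k-\gamma_{k-1},y_k-y_{k-1}\rangle\ge|\gamma_k-\gamma_{k-1}|^2.$$

Let $u$ run affinely from $y_{k-1}$ to $y_k$ in time $\vartheta_k$, for $k=j+1,\dots,N$. On the $k$th piece, firm nonexpansiveness and monotonicity along the segment give
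$$|Tu-\gamma_{k-1}|^2\le\langle Tu-\gamma_{k-1},u-y_{k-1}\rangle\le b_k^2.$$
On this piece, therefore, $|u'+Tu|\le b_k+|f_k|/a$ and $|\gamma_{k-1}|,|\gamma_k|\le|Tu|+2b_k$. Lemma 8 yields

$$S_j\le C\Big(|\gamma_j|^{p-1}|y_j-q|+\sum_{k=j+1}^N\big(|f_k|^p+b_k^p\big)\Big).\tag{14}$$

To remove the terms $b_k$, substitute the recursion into their definition:
$$b_k^2=\frac{\vartheta_k}2\big(|\gamma_{k-1}|^2-|\gamma_k|^2+|\gamma_k-\gamma_{k-1}|^2\big)+\langle\gamma_k-\gamma_{k-1},f_k\rangle.$$
Since $2/\vartheta_k-1\ge a/2$, Young's inequality gives
$$|\gamma_k|^2+\frac a4b_k^2\le W_k^2:=|\gamma_{k-1}|^2+\frac4{a^3}|f_k|^2.$$

Fix $\delta\in(0,1)$. Either $b_k\le\delta W_k$, or $|\gamma_k|^2\le(1-a\delta^2/4)W_k^2$. We always have $b_k^2\le4W_k^2/a$. So in both cases, for some $K=K(\delta,a,p)$,
$$b_k^p\le\delta^pW_k^p+K\big(W_k^p-|\gamma_k|^p\big).$$
Use $W_k^p\le(1+\varepsilon)|\gamma_{k-1}|^p+C_\varepsilon|f_k|^p$ with $\varepsilon=\min\{1,\delta^p/K\}$, and sum over $k$. This gives
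$$\sum_{k=j+1}^Nb_k^p\le3\delta^pS_j+K|\gamma_j|^p+C_\delta\sum_{k=j+1}^N|f_k|^p.$$
For small $\delta$, substitution into (14) proves (12).

Finally, $I-\vartheta_kT$ is nonexpansive. For $j\le n$, this gives
$$|y_j-q|\le|y_0-q|+n^{1-1/p}\Big(\sum_{k=1}^N|f_k|^p\Big)^{1/p}.$$
Since $|\gamma_j|^p=S_j-S_{j+1}$, Lemma 4 turns (12) into (13). □

## 4. Applications

### 4.1. Application to the Bilevel Problem

We use the hypotheses of [1] for method (2):

- The set $A^{-1}(0)$ is nonempty, $F$ is $\eta$-strongly monotone and $L_1$-Lipschitz, and $0<\varrho<2\eta/L_1^2$.
- The weights satisfy $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.
- The inertial parameters are bounded and nonnegative, and $\phi_k|x_k-x_{k-1}|=o(\alpha_k)$.
- With $\lambda_1>0$, $s\in(0,1)$, $0\le s_k\to0$ and summable $q_k\ge0$, the step sizes are
$$\lambda_{k+1}=\min\Big\{\frac{(s+s_k)|w_k-v_k|}{|Dw_k-Dv_k|},\ \lambda_k+q_k\Big\}.$$
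The first entry is omitted when its denominator vanishes.

In the Tseng variant, $m_k\in[c,1]$ with $c>0$. In the projection and contraction variant,
$$m_k=(c+t_k)\frac{\langle w_k-v_k,g_k\rangle}{\lambda_k|g_k|^2},\qquad0<c<2,\quad0\le t_k\to0.$$
When $g_k=0$, the value of $m_k$ has no effect, and we set $m_k=c$. By [1] (Lemma 6 and Theorems 1 and 2), $\lambda_k\to\lambda>0$ and $x_k\to x^\star$. It follows that $w_k\to x^\star$ and $z_k\to x^\star$.

**Corollary 1.** *In addition, let $A=D+E$ satisfy Assumption 1. There is $s_0=s_0(p,\theta,c)>0$ such that, if $s\le s_0$, both variants satisfy*
$$\sum_{k=2n}^{4n}|g_k|^p=O\Big(n^{1-p}+\sum_{k=n}^{4n}\alpha_k^p\Big).$$
*In particular, if $\alpha_k=(k+1)^{-\beta}$ with $0<\beta\le1$, then*
$$\Big(\frac1n\sum_{k=2n}^{4n}|g_k|^p\Big)^{1/p}=O(n^{-\beta}),\qquad|g_n|=O(n^{-\beta+1/p}).$$

**Proof.** Let $s\le1/10$. For large $k$, the step size rule gives $\lambda_k|Dw_k-Dv_k|\le2s|w_k-v_k|$. Hence

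$$|w_k-v_k-\lambda_kg_k|\le3s\lambda_k|g_k|.\tag{15}$$

Put $\gamma_k=\lambda g_k$, $y_k=v_k+\gamma_k$ and $e_k=y_k-w_k$. Then $\gamma_k=y_k-J_\lambda y_k$. For large $k$, we have $|e_k|\le4s|\gamma_k|\le4s|y_k-x^\star|$, so $\{y_k\}$ is bounded.

The sequence $\{y_k\}$ satisfies the recursion of Theorem 4 with
$$\vartheta_k=\frac{m_{k-1}\lambda_{k-1}}\lambda,\qquad f_k=d_k+e_k-e_{k-1},$$
where
$$d_k=\phi_k(x_k-x_{k-1})-\alpha_{k-1}\varrho Fz_{k-1}=O(\alpha_{k-1}+\alpha_k).$$
In the projection and contraction variant, (15) gives $|m_k/(c+t_k)-1|\le3s$ for large $k$. Thus, for small $s$ and large $k$, both variants have $\vartheta_k\in[a,2-a]$ with $a=\min\{c,2-c\}/2$.

Apply (12) with $N=4n$ and $n\le j<2n$. The terms $e_k-e_{k-1}$ contribute at most $Cs^pS_j$, which is absorbed into the left side when $s\le s_0$. Lemma 4 completes the proof. □

**Remark 1.** *If $Fx^\star\ne0$, the mean rate $O(n^{-\beta})$ cannot be replaced by $o(n^{-\beta})$. Indeed,*
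$$x_{k+1}-x_k=-m_k\lambda_kg_k-\alpha_k\big(\varrho Fx^\star+o(1)\big).$$
*Summing shows that $\sum_{k\le n}|g_k|$ is eventually bounded below by a positive multiple of $\sum_{k\le n}\alpha_k$.*

### 4.2. Application to the Forward–Backward Method

For this method, the usual range of step sizes is allowed.

**Corollary 2.** *Let $D$ be $\eta$-cocoercive and $E$ maximal monotone. Suppose that $A=D+E\in\mathcal S(\theta)$ and $0\in Aq$. For $0<\lambda<2\eta$, the iterates $x_k=(I+\lambda E)^{-1}(x_{k-1}-\lambda Dx_{k-1})$ satisfy*
$$\operatorname{dist}(0,Ax_n)\le C(\theta,\lambda/\eta)\,\frac{|x_0-q|}{\lambda n}\qquad(n\ge1).$$

**Proof.** For $k\ge1$, put
$$f_k=\lambda(Dx_k-Dx_{k-1}),\qquad\gamma_k=x_{k-1}-x_k+f_k\in\lambda Ax_k,\qquad y_k=x_k+\gamma_k.$$
For $k\ge2$, the recursion of Theorem 4 holds with $\vartheta_k=1$. Cocoercivity gives
$$|\gamma_k|^2+(2\eta/\lambda-1)|f_k|^2\le|x_k-x_{k-1}|^2.$$
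Nonexpansiveness of the resolvent gives $|x_k-x_{k-1}|\le|\gamma_{k-1}|$ for $k\ge2$. So $|\gamma_k|$ is nonincreasing and $\sum_{k>j}|f_k|^2\le C|\gamma_j|^2$.

Since $|x_j-q|\le|x_0-q|$, we also have $|\gamma_j|\le|y_j-q|\le3|x_0-q|$. Thus (12) with $p=2$ gives $S_j\le C|x_0-q||\gamma_j|$ for $j\ge1$. Lemma 4, with $N=2n$, yields
$$n|\gamma_{2n}|^2\le S_{n+1}\le C|x_0-q|^2/n.$$
Odd indices follow from the monotonicity of $|\gamma_k|$ and the bound on $|\gamma_1|$. □

### 4.3. Application to Quasilinear Parabolic Systems

Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $\mathbf a(x,\xi)$, with values in $\mathbb R^{m\times d}$, be measurable in $x$, and $\eta$-strongly monotone and $L$-Lipschitz in $\xi\in\mathbb R^{m\times d}$. Assume $\mathbf a(x,0)=0$. No symmetry of $\partial_\xi\mathbf a$ is assumed.

**Corollary 3.** *Let $1<p<\infty$ and $f\in L^p(0,r;L^2(\Omega;\mathbb R^m))$. The solution of*
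$$\partial_tu-\operatorname{div}\mathbf a(x,\nabla u)=f,\qquad u|_{\partial\Omega}=0,\qquad u(0)=0$$
*satisfies*
$$\|\partial_tu\|_{L^p(0,r;L^2)}\le C(p,L/\eta)\,\|f\|_{L^p(0,r;L^2)}.$$

**Proof.** Let $Au=-\operatorname{div}\mathbf a(x,\nabla u)$, defined for those $u\in H_0^1$ for which this distribution lies in $L^2$. The mapping $u\mapsto u-\operatorname{div}\mathbf a(x,\nabla u)$ from $H_0^1$ to $H^{-1}$ is strongly monotone and Lipschitz, hence onto. So $A$ is maximal monotone in $L^2$ by Minty's theorem. Integrating Lemma 2(iii) over $\Omega$ shows that $A$ is $L^2/(4\eta^2)$-angle-bounded. Apply Lemma 2(ii) and Theorem 1. □

## 5. Examples

**Example 1.** *Let $\mathcal H=\mathbb R^2=\mathbb C$ and $Ax=e^{i\theta}x$ with $0<\theta\le\pi/2$. Take $u(t)=\min\{t,1\}e^{i\omega t}$ with $\omega=-1/\sin\theta$. Then*
$$|u'+Au|=|u'|\cos\theta\qquad(t>1).$$
*Each $A_\nu$ is multiplication by a number with argument in $[0,\theta]$, so $A\in\mathcal S(\theta)$ when $\theta<\pi/2$. Letting $r\to\infty$ shows that the constant $1/\cos\theta$ in Theorem 1 is best possible. For $\theta=0$, it is attained by $A=0$. For $\theta=\pi/2$, the same path shows that (4) fails for every $p<\infty$.*

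**Example 2.** *Let $K$ be a bounded linear operator from $\mathcal H$ into another Hilbert space, and let $G$ be $\eta$-strongly monotone and $L$-Lipschitz on that space. Put $D=K^*GK$, and let $E$ be the subdifferential of a proper, lower semicontinuous convex function. Then $D$ is cocoercive. By Lemma 2(iii), $D+E$ is angle-bounded with $\sigma=\max\{1,L^2/(4\eta^2)\}$, whatever the conditioning of $K$. Thus the angle hypothesis of Corollaries 1 and 2 holds. This class contains the image restoration model of [1] and the asymmetric traffic equilibrium model of Bertsekas and Gafni [19]. The latter has no potential in general.*

## 6. Conclusions

For maximal monotone operators in $\mathcal S(\theta)$ with $\theta<\pi/2$, we have proved maximal $L^p$-regularity for all $1<p<\infty$, the regularizing effect, and their discrete counterparts. These properties therefore hold for all angle-bounded maximal monotone operators, including the 3-cyclically monotone ones. The $L^2$ constant is exact, while the other constants have not been optimized. The rates for the bilevel methods (2) require a small parameter $s$. Whether they hold for every $s\in(0,1)$ is not settled here.
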